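# ORACLE SMOOTHING PARAMETER SELECTION FOR REGRESSION GRADIENTS AND A SHARP DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a bandwidth selector for the local-linear estimator of a regression gradient. Its integrated squared error, divided by that of the best candidate bandwidth vector, tends to one in probability. The regression function need only be bounded with a square integrable gradient. We assume i.i.d. data, a positive continuous design density on a box in $\mathbb R^d$, nondegenerate errors with a third moment bound, and a very smooth kernel such as the Gaussian. Suppose the candidates are all vectors whose window volume and variance lie below a fixed negative power of $\log n$. Then a selector with this property for all $\gamma$-Hölder design densities exists if and only if $\gamma\ge 1-4/d$. Our guarantee is uniform over classes of distributions, and we show that no such uniform guarantee is possible for the Epanechnikov, biweight or triweight kernel.

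## 1. Overview

A bandwidth that fits a conditional mean well can estimate marginal effects poorly. For densities and conditional means, cross-validation does asymptotically as well as the best bandwidth under very little smoothness (Stone 1984, Härdle & Marron 1985). We ask when this can be achieved for the gradient $\beta=\nabla g$ in the model

$$y_j=g(x_j)+u_j,\qquad E(u_j|x_j)=0,\qquad x_j\in\mathbb R^d,\quad j=1,\dots,n. \tag{1}$$

Earlier work follows three routes. The first replaces the unobserved gradient by difference quotients (Rice 1986, Müller, Stadtmüller & Schmitt 1987, Charnigo, Hall & Srinivasan 2011).

The second relies on a bias expansion. It includes the rules of Fan & Gijbels (1995) and Ruppert (1997). It also includes our starting point, the gradient based cross-validation of Henderson, Li, Parmeter & Yao (n.d.), hereafter HLPY. Their Theorems 2.1 and 2.2 give bandwidths of order $n^{-1/(d+6)}$ when $g$ has four derivatives, the design density has two, and the errors have all moments. Their criterion estimates the distance between the local-linear and local-constant gradients, so its minimizer generally has the wrong constant. The published version (Henderson et al. 2015) uses a local-cubic fit and a rescaling to recover the constant, again through a bias expansion.

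The third route estimates or compares risks directly. This is well developed for density derivatives (Härdle, Marron & Wand 1990, Chacón & Duong 2013) and for sequence models with a known operator (Cavalier, Golubev, Picard & Tsybakov 2002). With one random regressor, Comte & Marie (2021) obtain rate adaptive projection estimators of the derivative. More recently, Murin & Ercan (2026) treat equally spaced Gaussian data, and Ham, Wu & Cui (2026) use a derivative risk criterion for a scalar exposure.

To our knowledge, none of this work gives a loss ratio tending to one for a nonsmooth $g$ under an unknown multivariate design, or determines when that is possible. We do both, under the assumptions of Section 2.4. Let $\gamma\in[0,1]$ be the Hölder exponent of the design density, with $\gamma=0$ meaning continuity. Up to logarithmic margins, our selector matches the best of any collection of bandwidths satisfying

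$$n^{-1}\ll h_1\cdots h_d\ll\min\{1,\ n\,h_{\min}^{d(1-\gamma)}\}. \tag{2}$$

This covers the whole range used by HLPY, in every dimension, already with $\gamma=0$. Conversely, take any power-law bandwidth with vanishing variance for which $h_1\cdots h_d\gg nh_{\min}^{d(1-\gamma)}$. No estimator of any kind can uniformly match the better of it and one other bandwidth. The threshold $\gamma=1-4/d$ follows. We ask more of the kernel than HLPY do, and we prove that their kernel condition would not suffice for our theorem.

Several tools are borrowed. Estimating a gradient functional from close pairs through integration by parts goes back to Powell, Stock & Stoker (1989). Selection by pairwise comparisons follows Birgé (2006), in the median-of-means form of Lecué & Lerasle (2020). Our main lower bound adapts the correlated perturbations of design and regression used by Robins, Tchetgen Tchetgen, Li & van der Vaart (2009).

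Section 2 describes the method and states the results, and Section 3 concludes. Appendix A proves the theorems, using auxiliary lemmas from Appendix B.

## 2. The Pairwise Cross-Validation Method and Its Asymptotic Behavior

Throughout we write

$$[h]=h_1\cdots h_d,\qquad V(h)=\frac{1}{n[h]h_{\min}^2},\qquad d_\gamma=d(1-\gamma).$$

The quantity $V(h)$ is the order of the variance of the gradient estimator.

### 2.1. Informal Discussion and an Example

The following heuristic explains the threshold and is not used in the proofs. Take $h=(t,1,\dots,1)$ with $t$ small, so that the fit nearly averages out all covariates but the first. Suppose it shows a ripple of wavelength $t$ and squared height a little above the noise level $1/(nt)$.

The ripple may belong to $g$. It may also be omitted variable bias, caused by a slowly varying part of $g$ that is correlated with fluctuations in the design. With a $\gamma$-Hölder design, separating these explanations takes pairs of observations within distance about $t^{1-\gamma}$. There are about $n^2t^{d_\gamma}$ such pairs, so we need $nt^{d_\gamma-1}\gg1$. The variance vanishes whenever $t\gg n^{-1/3}$, and all such $t$ can be checked exactly when $d_\gamma\le4$.

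### 2.2. The Oracle Objective Function

We take the trimming region to be a box, scaled to $\mathcal M=[0,1]^d$. The weight $M$ is known, continuous and strictly positive on $\mathcal M$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\mathcal M)$ norm, and $x^{(s)}$ for the $s$th coordinate of $x$.

For a kernel $w$, let $W(v)=\prod_s w(v^{(s)})$. Put $p(v)=(1,v^T)^T$, $D_h=\operatorname{diag}(h_s)$ and $v_j=D_h^{-1}(x_j-x)$. For a subsample $I$, define

$$S_I(x)=\frac1{\#I\,[h]}\sum_{j\in I}W(v_j)p(v_j)p(v_j)^T,\qquad T_I(x)=\frac1{\#I\,[h]}\sum_{j\in I}W(v_j)p(v_j)y_j. \tag{3}$$

The local-linear gradient is $D_h^{-1}$ times the last $d$ entries of $S_I^{-1}T_I$. Let $\hat\beta_h$ be this estimator on the full sample. With $f$ the density of $x_j$, the loss of an estimator $\check\beta$ is

$$L(\check\beta)=\int_{\mathcal M}|\check\beta-\beta|^2Mf\,dx,\qquad L(h)=L(\hat\beta_h). \tag{4}$$

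Thus $L(h)$ is the integrated form of HLPY's infeasible objective. Given a candidate set $H_n$, the target is $L^*=\inf_{h\in H_n}L(h)$.

### 2.3. A Feasible Objective Function

Let $\lambda=\lceil\log n\rceil^{A+d+2}$, where $A$ is the kernel constant in Assumption 2.3. Set aside $\lambda$ validation blocks of $m=\lfloor n/\lambda^2\rfloor$ observations each. From the remaining training sample, compute the local-linear gradients $\tilde\beta_h$ and a histogram $\hat f$ with cells of side $1/\lambda$. Any undefined quantity is set to zero.

Choose a nonrandom grid $G_n\subset H_n$ of at most $n^{4d}$ points such that every $h\in H_n$ has some $h^\dagger\in G_n$ with $\max_s|\log(h_s/h_s^\dagger)|\le n^{-3}$. This is possible for any $H_n\subset[1/n,1]^d$. For $h\in G_n$ take $h^\dagger=h$.

For $h,h'\in G_n$, put $\Delta=\tilde\beta_h-\tilde\beta_{h'}$. We estimate the difference of the two losses in three steps.

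*Residuals.* Let $\tilde g$ minimize $\|\nabla q-\tilde\beta_{h'}\|$ over functions $q$ in the Sobolev space $H^1(\mathcal M)$ with $|q|\le\lambda$. The gradients of these functions form a closed convex subset of $L^2$, so $\tilde g$ exists and is unique up to a constant. Using its Lebesgue representative, put $e_i=y_i-\tilde g(x_i)$ for $x_i\in\mathcal M$.

*Neighborhoods.* Let $h^\flat$ be whichever of $h,h'$ has the smaller minimum coordinate, and $h$ in case of a tie. Define

$$\tau=h^\flat_{\min}/\lambda^2,\qquad \ell^{-1}=\left\lfloor 1\big/\max\{\tau,(\lambda^{12}[h^\flat]/n)^{1/d}\}\right\rfloor. \tag{5}$$

For $z\in\ell\mathbb Z^d\cap\mathcal M$, let $\varphi_z(x)=\prod_s(1-|x^{(s)}-z^{(s)}|/\ell)_+$, and let $Q_z$ be its support in $\mathcal M$. These functions sum to one on $\mathcal M$. Put $\chi(x)=\min\{1,\operatorname{dist}(x,\partial\mathcal M)/\tau\}$ and $\phi_z=\operatorname{div}(\varphi_z\chi\Delta)$.

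*Close pairs.* On each validation block compute

$$U=-\frac1{m(m-1)}\sum_{i\ne j}\sum_z\frac{M(z)\,1\{x_i,x_j\in Q_z\}}{\hat f(z)\operatorname{vol}(Q_z)}\,\phi_z(x_i)(e_i-e_j). \tag{6}$$

With $\bar U$ a median of these $\lambda$ values, set

$$\Gamma(h,h')=\int_{\mathcal M}\left(|\tilde\beta_h-\nabla\tilde g|^2-|\tilde\beta_{h'}-\nabla\tilde g|^2\right)M\hat f\,dx-2\bar U. \tag{7}$$

The selected bandwidth $\hat h$ minimizes

$$CV(h)=\max_{h'\in G_n}\Gamma(h,h')$$

over $G_n$. The final estimator $\hat\beta_{\hat h}$ uses the full sample. Given $H_n$, the procedure does not depend on $\gamma$.

### 2.4. Theoretical Properties

In the assumptions below, $C_0$ is a finite constant that need not be known.

**Assumption 2.1.** (i) The pairs $(x_i,y_i)$ are i.i.d., and $x_i$ has density $f$. (ii) $g\in H^1(\mathcal M)$. (iii) On $\mathcal M$, $f$ is continuous, $f\ge1/C_0$, and $|f(x)-f(z)|\le C_0|x-z|^\gamma$, where $\gamma\in[0,1]$.

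**Assumption 2.2.** (i) $f(x)E(1+|y_i|^3\,|\,x_i=x)\le C_0$ on $\mathbb R^d$. (ii) $E(u_i^2|x_i=x)\ge1/C_0$ on $\mathcal M$.

**Assumption 2.3.** The kernel $w$ is a density with $w(0)>0$. For some integer $A\ge1$, its derivatives satisfy $|w^{(k)}(v)|\le A^{k+1}(k!)^Ae^{-|v|/A}$ for all $k\ge0$ and all $v$.

**Assumption 2.4.** For large $n$, $H_n\subset(0,1]^d$ is nonrandom and nonempty, and each $h\in H_n$ satisfies

$$\lambda^2/n\le[h]\le\lambda^{-3d-12}\min\{1,\ nh_{\min}^{d_\gamma}\}.$$

These conditions make $g$ bounded on $\mathcal M$. Assumption 2.1(ii) is just what is needed to define the loss. The errors may be heteroskedastic with a discontinuous variance. Assumption 2.3 holds for the Gaussian and logistic kernels, and for the kernel proportional to $\exp\{-1/(1-v^2)\}$ on $(-1,1)$.

**Theorem 2.1.** *Under Assumptions 2.1 to 2.4,*

$$\text{(i)}\quad \max_{h\in G_n}\frac{|CV(h)-\{L(h)-L^*\}|}{L(h)}\xrightarrow{p}0,\qquad\qquad \text{(ii)}\quad \frac{L(\hat h)}{\inf_{h\in H_n}L(h)}\xrightarrow{p}1.$$

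*Both limits are uniform over distributions sharing $C_0$, $\gamma$ and a modulus of continuity for $f$ on $\mathcal M$.*

HLPY use the range $c_1n^{-1/(d+\delta_1)}\le h_s\le c_2n^{-1/(d+6+\delta_2)}$. There $nh_{\min}^d$ and $1/[h]$ grow polynomially, so Assumption 2.4 holds with $\gamma=0$.

The theorem needs no bias expansion, but it gives the correct constant when one is available. For example, let $d=1$, and suppose that $L(h)=(1+o_p(1))\{b_1h^4+b_2/(nh^3)\}$ uniformly on that range, with $b_1,b_2>0$. Then (ii) forces $\hat h=\{3b_2/(4b_1n)\}^{1/7}(1+o_p(1))$.

We next show that the term $nh_{\min}^{d_\gamma}$ in Assumption 2.4 cannot be improved by a power of $n$. Consider responses $y\in\{-1,1\}$ with $P(y=1|x)=\{1+g(x)\}/2$ and $f$ supported on $\mathcal M$. Let $\Theta^\circ$ be the set of pairs $(f,g)$, infinitely differentiable on $\mathcal M$, with

$$\int f=1,\qquad \|f-1\|_{C^\gamma}<1/2,\qquad \|g\|_{C^1}<1/2.$$

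Here the $C^\gamma$ norm is the supremum norm plus the Hölder seminorm. Let $\Theta$ be the closure of $\Theta^\circ$ in $C^\gamma\times C^1$. Every member of $\Theta$ satisfies Assumptions 2.1 and 2.2 with $C_0=3$. Our lower bounds take the form

$$P\left\{L(\check\beta_n)>n^\epsilon\min\{L(h),L(h')\}\right\}>1/3. \tag{8}$$

**Theorem 2.2.** *Let Assumption 2.3 hold.*

*(i) Let $h_s=n^{-\alpha_s}$ with fixed $\alpha_s\ge0$. Suppose that $V(h)\to0$ and $[h]/(nh_{\min}^{d_\gamma})\to\infty$. Let every coordinate of $h'$ equal $h_{\min}^{1/d}$. There is $\epsilon>0$ such that, for any estimators $\check\beta_n$, (8) holds for all large $n$ along some sequence $(f_n,g_n)\to(1,0)$ in $\Theta$.*

*(ii) Let $\gamma<1-4/d$. There are $\epsilon>0$ and bandwidth sequences $h,h'\in(0,1]^d$, with $[h],[h'],V(h),V(h')$ all negative powers of $n$, for which the following holds. For any estimators $\check\beta_n$, the fixed pairs $(f,g)$ satisfying (8) for infinitely many $n$ form a dense $G_\delta$ subset of $\Theta$.*

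The estimators in this theorem are arbitrary, so it applies to every bandwidth selector. Combining the two theorems locates the threshold exactly, including the boundary case.

**Corollary 2.1.** *Let Assumption 2.3 hold, fix $\gamma\in[0,1]$, and put*

$$K_n=\{h\in(0,1]^d:\ [h]\le\lambda^{-3d-12},\ V(h)\le\lambda^{-3d-12}\}.$$

*A selector with $L(\hat h)/\inf_{K_n}L\xrightarrow{p}1$ for every distribution satisfying Assumptions 2.1 and 2.2 exists if and only if $\gamma\ge1-4/d$.*

In particular, continuity of the design density is enough with up to four covariates, and is not enough with five or more.

Finally, Assumption 2.3 cannot be replaced in Theorem 2.1 by any fixed number of derivatives. The kernels below include the Epanechnikov kernel, and for $\nu\ge2$ they satisfy HLPY's kernel assumption.

**Theorem 2.3.** *Let $d=1$ and $w(v)\propto(1-v^2)_+^\nu$ for an integer $\nu\ge1$. There are $\epsilon>0$, bandwidths $h,h'\sim n^{-1/(4\nu+15)}$, and two sequences of distributions satisfying Assumptions 2.1 and 2.2 with $\gamma=1$ and a fixed $C_0$, with the following property. For any estimators $\check\beta_n$ and all large $n$, (8) holds under one of the two distributions.*

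The distributions here vary with $n$. The theorem therefore does not conflict with classical results for a fixed smooth model with nonzero leading bias.

## 3. Concluding Remarks

Under Assumptions 2.1 to 2.4, the best local-linear bandwidth for a gradient can be matched with no smoothness of $g$ beyond what defines the loss. The range of bandwidths over which this is possible depends on the design density and the dimension through $d(1-\gamma)$.

The results are asymptotic. We have not optimized the powers of $\log n$, which are too large for literal use at ordinary sample sizes, and we make no claim about finite sample performance. Practical calibration, dependent data and weights that vanish at the edge of the trimming region are not treated here.

## References

Birgé, L. (2006), 'Model selection via testing: an alternative to (penalized) maximum likelihood estimators', *Annales de l'IHP Probabilités et Statistiques* 42, 273–325.

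Boucheron, S., Bousquet, O. & Lugosi, G. (2005), 'Theory of classification: a survey of some recent advances', *ESAIM: Probability and Statistics* 9, 323–375.

Cavalier, L., Golubev, G. K., Picard, D. & Tsybakov, A. B. (2002), 'Oracle inequalities for inverse problems', *Annals of Statistics* 30, 843–874.

Chacón, J. E. & Duong, T. (2013), 'Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting', *Electronic Journal of Statistics* 7, 499–532.

Charnigo, R., Hall, B. & Srinivasan, C. (2011), 'A generalized $C_p$ criterion for derivative estimation', *Technometrics* 53, 238–253.

Comte, F. & Marie, N. (2021), 'On a projection estimator of the regression function derivative', arXiv:2106.13293.

Fan, J. & Gijbels, I. (1995), 'Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation', *Journal of the Royal Statistical Society B* 57, 371–394.

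Ham, D., Wu, S. & Cui, Y. (2026), 'Debiased inference for proximal dose-response function', arXiv:2608.00404.

Härdle, W. & Marron, J. S. (1985), 'Optimal bandwidth selection in nonparametric regression function estimation', *Annals of Statistics* 13, 1465–1481.

Härdle, W., Marron, J. S. & Wand, M. P. (1990), 'Bandwidth choice for density derivatives', *Journal of the Royal Statistical Society B* 52, 223–232.

Henderson, D. J., Li, Q., Parmeter, C. F. & Yao, S. (n.d.), 'Gradient based smoothing parameter selection for nonparametric regression estimation', working paper.

Henderson, D. J., Li, Q., Parmeter, C. F. & Yao, S. (2015), 'Gradient-based smoothing parameter selection for nonparametric regression estimation', *Journal of Econometrics* 184, 233–241.

Hille, E., Szegő, G. & Tamarkin, J. D. (1937), 'On some generalizations of a theorem of A. Markoff', *Duke Mathematical Journal* 3, 729–739.

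Lecué, G. & Lerasle, M. (2020), 'Robust machine learning by median-of-means: theory and practice', *Annals of Statistics* 48, 906–931.

Müller, H.-G., Stadtmüller, U. & Schmitt, T. (1987), 'Bandwidth choice and confidence intervals for derivatives of noisy data', *Biometrika* 74, 743–749.

Murin, Y. & Ercan, A. O. (2026), 'Adaptive derivative estimation via Stein's unbiased risk', arXiv:2606.09829.

Powell, J. L., Stock, J. H. & Stoker, T. M. (1989), 'Semiparametric estimation of index coefficients', *Econometrica* 57, 1403–1430.

Rice, J. (1986), 'Bandwidth choice for differentiation', *Journal of Multivariate Analysis* 19, 251–264.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009), 'Semiparametric minimax rates', *Electronic Journal of Statistics* 3, 1305–1321.

Ruppert, D. (1997), 'Empirical-bias bandwidths for local polynomial nonparametric regression and density estimation', *Journal of the American Statistical Association* 92, 1049–1062.

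Stone, C. J. (1984), 'An asymptotically optimal window selection rule for kernel density estimates', *Annals of Statistics* 12, 1285–1297.

## Appendix A. Proofs of Theorems 2.1 to 2.3

The following conventions apply in both appendices.

1. The sample size is large. Constants $C,c>0$ depend only on $d,C_0,w,M$, and in the proof of Theorem 2.2 also on the base pair $(f_0,g_0)$. We abbreviate "with probability approaching one" to w.p.a.1. All bounds used for Theorem 2.1 are uniform over the class stated there.

2. Subscripts $0,1,2$ in (3) denote the full, training and pooled validation samples. Their sizes satisfy $n_0,n_1\ge n/2$ and $n/(2\lambda)\le n_2\le n/\lambda$. We put $S=ES_0$, $T=ET_0$, $\theta=S^{-1}T$, $\theta_i=S_i^{-1}T_i$ and $Z_i=T_i-S_i\theta$.

3. $\mathcal B_hg$ is the population gradient, namely $D_h^{-1}$ times the last $d$ entries of $\theta$. Also $\tilde L(h)=L(\tilde\beta_h)$.

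4. $\mathcal E(v)=\exp\{-\sum_s|v^{(s)}|/(2A)\}$. By Assumption 2.3, each entry $K$ of $Wpp^T$ satisfies $|\partial_s^kK|\le C^{k+1}(k!)^A\mathcal E$. Moreover $[h]^{-1}K(v_j)$, differentiated at most once in each $\log h_s$, is bounded by $C[h]^{-1}\mathcal E(v_j)$.

**Proof of Theorem 2.1:** Let $\tilde L^*=\min_{G_n}\tilde L$. By Lemma A.3, there is $\eta_n\to0$ such that, w.p.a.1, for all $h\in G_n$,

$$(1-\eta_n)\tilde L(h)-(1+\eta_n)\tilde L^*\le CV(h)\le(1+\eta_n)\tilde L(h)-(1-\eta_n)\tilde L^*. \tag{A.1}$$

The upper bound gives $CV(\hat h)\le2\eta_n\tilde L^*$. The lower bound then gives

$$\tilde L(\hat h)\le\frac{1+3\eta_n}{1-\eta_n}\tilde L^*. \tag{A.2}$$

By Lemmas A.1 and A.2, $\|\hat\beta_h-\tilde\beta_{h^\dagger}\|^2=o_p(1)\tilde L(h^\dagger)$ uniformly on $H_n$. The triangle inequality yields $\sup_{H_n}|L(h)/\tilde L(h^\dagger)-1|=o_p(1)$, and hence $L^*/\tilde L^*\xrightarrow{p}1$. Now (A.1) gives (i) and (A.2) gives (ii). ∎

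**Proof of Theorem 2.2:** We treat both parts together, with $h_1=h_{\min}$, $h'=(k,\dots,k)$ and $V=V(h)$.

For (i), take $k=h_1^{1/d}$ and the base pair $(f_0,g_0)=(1,0)$. Since $[h]\le h_1$, the hypotheses give $nh_1^3\to\infty$ and $nh_1^{d_\gamma-1}\to0$. Thus $h_1\to0$ and $d\ge5$.

For (ii), take any base pair $(f_0,g_0)\in\Theta^\circ$, and put

$$k=n^{-\kappa},\qquad h=\big((nk^{d+1})^{-1/3},k,\dots,k\big),$$

with $\kappa>0$ small. Then $V=k^2$ and $nh_1^{d_\gamma}/[h]=n^{-(d_\gamma-4)/3+O(\kappa)}$, where $d_\gamma>4$.

In both cases $V(h')\le V$, and the three quantities $V$, $h_1/k$ and $nh_1^{d_\gamma}/[h]$ are negative powers of $n$. Put $R=n^\epsilon$, with $\epsilon>0$ so small that all three still vanish after multiplication by $R^{7d+4}$. This choice does not depend on the base pair.

Choose powers of two $t\in(Rh_1/2,Rh_1]$ and $\ell\in(R^6t^{1-\gamma}/2,R^6t^{1-\gamma}]$, and set

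$$a=t^\gamma/R,\qquad \delta=Rt\sqrt V,\qquad b=\delta/a,\qquad \psi(x)=\sin(2\pi x^{(1)}/t).$$

Then $\ell^d\le R^{7d}h_1^{d_\gamma}$ and $\delta^2\le R^4/(n[h])$. We therefore have

$$n\ell^d\to0,\qquad n^2\ell^d\delta^2\to0,\qquad bR^4/\ell\le2\sqrt V,\qquad \delta/k\le\sqrt V. \tag{A.3}$$

Partition $\mathcal M$ into cubes $Q$ of side $\ell$. Let $B:\mathcal M\to[0,1]$ be smooth, with $|\nabla B|\le CR^4/\ell\le C/t$. On each cube we require $B$ to vanish near the boundary, to equal one at distance at least $\ell R^{-4}$ from the boundary, and to be even in $x^{(1)}$ about the center. Since $\ell/t$ is an integer, $\psi$ is odd about each center. Hence $\int_QB\psi=0$.

Let $\xi,\zeta$ be constant on each cube, with all their values independent random signs. Put $g^\circ=g_0+\delta\psi B^2$. Define two priors by

$$f=f_0+a\xi B\psi,\qquad g=\begin{cases}g^\circ+bf_0\zeta B&\text{(prior 0)},\\ g_0+bf_0\xi B&\text{(prior 1)}.\end{cases} \tag{A.4}$$

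The function $f-f_0$ is bounded by $a$ and has Lipschitz constant at most $Ca/t$. So $\|f-f_0\|_{C^\gamma}\le Ca/t^\gamma=C/R$. Also $\|g-g_0\|_{C^1}\le CR\sqrt V\to0$. All these pairs therefore lie in $\Theta^\circ$ and approach $(f_0,g_0)$, uniformly in the signs. Let $P_0,P_1$ be the two mixture laws of the sample.

Put $\beta^0=\nabla g_0+\delta\nabla\psi$ and $\beta^1=\nabla g_0$. The set $\{B\ne1\}$ has measure at most $CR^{-4}$, so

$$\|\delta\psi(1-B^2)\|\le C\delta R^{-2}\le Ch_1\sqrt V,\qquad \|\nabla\{\delta\psi(1-B^2)\}\|\le C\sqrt V. \tag{A.5}$$

By (A.3) and (A.5), $\|\beta-\beta^j\|\le C\sqrt V$ under prior $j$. On the other hand,

$$\|\beta^0-\beta^1\|=\sqrt2\,\pi R\sqrt V>4R\sqrt V.$$

Thus the two events $\{\|\check\beta_n-\beta^j\|>2R\sqrt V\}$ cover the sample space. By Lemma A.4, for some $j$ the $j$th event has $P_j$-probability at least $1/2-o(1)$. On that event $L(\check\beta_n)\ge cR^2V$, while Lemma A.5 gives $\min\{L(h),L(h')\}=O_p(V)$. Hence (8) holds on average over prior $j$, and so for some choice of signs. This proves (i).

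For (ii), let $O_n\subset\Theta$ be the set of pairs satisfying (8) at sample size $n$. For fixed data, the likelihood and the losses are continuous in $(f,g)$. Fatou's lemma then shows that $O_n$ is open. We have proved that every point of $\Theta^\circ$ is a limit of points chosen from $O_n$ as $n\to\infty$. So $\bigcup_{n\ge N}O_n$ is open and dense for each $N$. Since $\Theta$ is complete, Baire's theorem gives (ii). ∎

**Proof of Corollary 2.1:** Suppose $d_\gamma\le4$ and $h\in K_n$. Since $[h]\le h_{\min}\le1$,

$$nh_{\min}^{d_\gamma}/[h]\ge nh_{\min}^3\ge1/V(h)\ge\lambda^{3d+12},\qquad n[h]\ge1/V(h)\ge\lambda^2.$$

Thus $K_n$ satisfies Assumption 2.4, and Theorem 2.1 applies. If $d_\gamma>4$, the two bandwidths of Theorem 2.2(ii) lie in $K_n$ for large $n$. Every selector then fails at some fixed distribution. ∎

**Proof of Theorem 2.3:** Let $\mu_2=\int v^2w<1$ and $J(s)=\int(v^3-\mu_2v)w(v)\sin(sv)\,dv$. On $[-1,1]$, the function $(v^3-\mu_2v)w(v)$ is an odd polynomial with zeros of exact order $\nu$ at $\pm1$. Repeated integration by parts gives, as $s\to\infty$,

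$$J(s)=c_\nu s^{-\nu-1}\cos(s-\nu\pi/2)+O(s^{-\nu-2}),\qquad c_\nu\ne0.$$

Put $R=n^{1/(4\nu+15)}$, $a=n^{-1/4}$ and $V=R^3/n$. Let $s_1$ be a point of $\nu\pi/2+2\pi\mathbb Z$ nearest to $R$, and let $s_2=s_1+\pi$. The two bandwidths are $k_j=s_j/R^2$, so that $V(k_j)\sim V$. The numbers $a_j=ak_jJ(s_j)/\mu_2$ have opposite signs, and

$$|a_j|\asymp aR^{-\nu-2}=R^{1/4}\sqrt V.$$

Let $f$ be proportional to $1+a\cos(R^2x)$ on $[-1,2]$ and zero elsewhere. Take standard normal errors and

$$g_j(x)=x^2+a_jR^{-2}\cos(R^2x),\qquad j=1,2.$$

Since $aR^2\to0$, Assumptions 2.1 and 2.2 hold with $\gamma=1$ and a fixed $C_0$. The Kullback–Leibler divergence between the two sample laws is at most $CnR^{1/2}VR^{-4}=CR^{-1/2}\to0$.

For $x\in\mathcal M$, put $m_i=\int v^iw(v)\{1+a\cos(R^2x+s_jv)\}\,dv$. Solving the normal equations gives

$$\mathcal B_{k_j}(x^2)=2x+k_j\frac{m_0m_3-m_1m_2}{m_0m_2-m_1^2}=2x-a_j\sin(R^2x)+O(a^2)=g_j'(x)+O(\sqrt V).$$

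By Lemma B.3(i), applying $\mathcal B_{k_j}$ to the cosine term of $g_j$ adds only $O(|a_j|/R)=O(\sqrt V)$. Further, $\theta_0-\theta=S_0^{-1}Z_0$ and $E\|Z_0\|^2\le C/(nk_j)$. So Lemma B.1 gives $\|\hat\beta_{k_j}-\mathcal B_{k_j}g_j\|^2=O_p(V)$. Hence $L(k_j)=O_p(V)$ under $g_j$.

However, $\|g_1'-g_2'\|\ge cR^{1/4}\sqrt V$. As in the proof of Theorem 2.2, every estimator has loss at least $cR^{1/2}V$ with probability at least $1/2-o(1)$ under one of the two laws. This gives (8) with $n^\epsilon=R^{1/4}$. ∎

Lemmas A.1 to A.3 are stated under the assumptions of Theorem 2.1.

**Lemma A.1.** *W.p.a.1, $\tilde L(h)\ge cV(h)$ for all $h\in G_n$.*

**Proof of Lemma A.1:** Condition on the covariates, in the event of Lemma B.1, and on the responses with $x_j\notin\mathcal M$. Fix $h$ and write $V=V(h)$. Then

$$\tilde\beta_h-\beta=b+\sum_ju_jl_j,$$

where the sum runs over training points in $\mathcal M$. The functions $b,l_j$ are fixed, and $|l_j(x)|\le C\mathcal E(v_j)/(n[h]h_{\min})$.

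Let $\Sigma$ be the Gram matrix of the $l_j$ in $L^2(\mathcal M)$. We have $\sum_j|l_j(x)|\le C/h_{\min}$ and $\int|l_j|\le C/(nh_{\min})$. So the absolute row sums of $\Sigma$, and hence its eigenvalues, are at most $C[h]V$. Lemma B.1(ii) with $k=2$, together with $|S_1|\le C$, gives $\sum_j|l_j(x)|^2\ge cV$. Thus $\operatorname{tr}\Sigma\ge cV$.

Let $\Psi_j$ be the conditional characteristic function of $u_j$. By Assumption 2.2 and Taylor's formula, $|\Psi_j(s)|\le e^{-cs^2}$ for $|s|\le c$. Put $\vartheta=\lambda/V$. For $F$ in the span of $b$ and the $l_j$, and a standard Gaussian vector $G$ in that span, $e^{-\vartheta\|F\|^2/2}=Ee^{i\sqrt\vartheta\langle G,F\rangle}$. Therefore, with $\zeta\sim N(0,\vartheta\Sigma)$,

$$Ee^{-\vartheta\|\tilde\beta_h-\beta\|^2/2}\le E\prod_j|\Psi_j(\zeta_j)|\le\det(I+2c\vartheta\Sigma)^{-1/2}+P(\max_j|\zeta_j|>c).$$

The eigenvalues of $\vartheta\Sigma$ are at most $C\lambda[h]\le C/\lambda$, and their sum is at least $c\lambda$. The right side is thus at most $3ne^{-c_1\lambda}$ for some $c_1>0$. Markov's inequality gives

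$$P(\|\tilde\beta_h-\beta\|^2\le c_1V)\le3ne^{-c_1\lambda/2}.$$

Sum this over the at most $n^{4d}$ grid points, and use $Mf\ge c$ on $\mathcal M$. ∎

**Lemma A.2.** $\sup_{h\in H_n}\|\hat\beta_h-\tilde\beta_{h^\dagger}\|^2/V(h^\dagger)=o_p(1)$.

**Proof of Lemma A.2:** The normal equations give

$$S_0(\theta_0-\theta_1)=\frac{n_2}{n}\left(Z_2-S_2S_1^{-1}Z_1\right).$$

On the event of Lemma B.1 it follows that

$$\|\hat\beta_h-\tilde\beta_h\|^2/V(h)\le C\lambda^{-2}n[h]\left(\|Z_1\|^2+\|Z_2\|^2\right). \tag{A.6}$$

Since $|\theta|\le C$, we have $|Z_i|\le|T_i-T|+C|S_i-S|$.

Cover the values of $(\log h_s)_s$, $h\in H_n$, by $O(\log^dn)$ unit cubes. On a unit cube, the fundamental theorem of calculus in each coordinate gives

$$\sup|F|^2\le C\sum_{J\subset\{1,\dots,d\}}\int|\partial_JF|^2.$$

Apply this to each entry of $T_i-T$ and $S_i-S$, as a function of $(\log h_s)_s$. By convention 4 and Assumption 2.2, each mixed derivative is a centered average with variance at most $C/(n_i[h])$. Integrating over $x$ gives $E\sup[h]\|Z_i\|^2\le C/n_i$ on each cube.

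The supremum over $H_n$ of the right side of (A.6) therefore has mean at most $C(\log n)^d/\lambda\to0$. Lemma B.2(i) finishes the proof, because $V(h^\dagger)\asymp V(h)\ge1/n$. ∎

**Lemma A.3.** *There is $\eta_n\to0$ such that, w.p.a.1, for all $h,h'\in G_n$,*

$$|\Gamma(h,h')-\tilde L(h)+\tilde L(h')|\le\eta_n\{\tilde L(h)+\tilde L(h')\}.$$

**Proof of Lemma A.3:** Let $\omega$ be the modulus of continuity of $f$ on $\mathcal M$. By Hoeffding's inequality, w.p.a.1, $\sup_{\mathcal M}|\hat f-f|\le\omega(\sqrt d/\lambda)+1/\lambda$. Condition on a training sample for which this bound and the conclusions of Lemmas A.1 and B.2 hold. All bounds below are uniform in $h,h'$.

Put $r=g-\tilde g$ and $\Lambda^2=\tilde L(h)+\tilde L(h')$. Expanding the squares gives

$$\tilde L(h)-\tilde L(h')=\int\left(|\tilde\beta_h-\nabla\tilde g|^2-|\tilde\beta_{h'}-\nabla\tilde g|^2\right)Mf-2\int\Delta^T\nabla r\,Mf. \tag{A.7}$$

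Since $|g|\le\lambda$ on $\mathcal M$, $\beta$ lies in the convex set onto which $\tilde\beta_{h'}$ was projected. Hence $\|\nabla r\|\le\|\tilde\beta_{h'}-\beta\|$. Together with Lemmas A.1 and B.2(ii), this yields

$$\|\nabla r\|+\|\Delta\|+V(h^\flat)^{1/2}\le C\Lambda,\qquad \|\nabla\Delta\|\le\frac{C\Lambda}{\lambda\tau},\qquad \sum_z\|\phi_z\|^2\le\frac{C\Lambda^2}{\tau^2}. \tag{A.8}$$

The last bound uses $\ell\ge\tau$ and the fact that almost every point lies in at most $2^d$ of the boxes $Q_z$. Replacing $\hat f$ by $f$ in the integral in (7) costs $o(1)\Lambda^2$. It remains to compare $\bar U$ with the last integral in (A.7).

We first consider the mean of $U$. Let $f_z$ be the average of $f$ over $Q_z$, and $r_z$ the $f$-weighted average of $r$ there. With $q_z=M(z)f_z/\hat f(z)$,

$$EU=-\sum_zq_z\int_{Q_z}\phi_z(r-r_z)f.$$

Since $f$ is bounded above and below, the Poincaré inequality gives $\int_{Q_z}(r-r_z)^2\le C\ell^2\int_{Q_z}|\nabla r|^2$.

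Compose $f$ with the projection onto $\mathcal M$ and mollify at radius $\tau$. This gives a function $f^\tau$ with $|f-f^\tau|\le\omega(\tau)$ and $|\nabla f^\tau|\le C\omega(\tau)/\tau$ on $\mathcal M$. The field $\varphi_z\chi\Delta$ is Lipschitz and vanishes on $\partial Q_z$. Integration by parts gives

$$-\int\phi_z(r-r_z)f=\int\varphi_z\chi\,\Delta^T\nabla r\,f^\tau+\int(r-r_z)\left\{\varphi_z\chi\,\Delta^T\nabla f^\tau-\phi_z(f-f^\tau)\right\}.$$

By Cauchy–Schwarz and (A.8), the last integrals contribute at most $C\Lambda^2\omega(\tau)\ell/\tau$ in total. Assumption 2.4 gives

$$(\lambda^{12}[h^\flat]/n)^{1/d}\le\lambda^{-3}(h^\flat_{\min})^{1-\gamma}\le\tau^{1-\gamma}/\lambda.$$

Hence $\ell\le2\max\{\tau,\tau^{1-\gamma}/\lambda\}\le2/\lambda$, and

$$\omega(\tau)\ell/\tau\le2\omega(\lambda^{-2})+2C_0/\lambda\to0.$$

In the remaining integrals, $q_zf^\tau=Mf+o(1)$ uniformly on $Q_z$, and $\sum_z\varphi_z=1$. To remove $\chi$, apply $\sup_{[0,1]}|F|^2\le\int|F|^2+2\int|F||F'|$ in the direction normal to each face of $\mathcal M$. This gives

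$$\|(1-\chi)\Delta\|^2\le C\tau\left(\|\Delta\|^2+\|\Delta\|\|\nabla\Delta\|\right)\le C\Lambda^2/\lambda.$$

Consequently

$$EU=\int\Delta^T\nabla r\,Mf+o(1)\Lambda^2. \tag{A.9}$$

Next we bound the variance. Let $\Phi=\sum_z|\phi_z|$, so that $\|\Phi\|\le C\Lambda/\tau$. The kernel $H_{ij}$ of the U-statistic (6) satisfies

$$|H_{ij}|\le C\ell^{-d}\Phi(x_i)\,1\{x_i,x_j\in\mathcal M,\ |x_i-x_j|\le2\sqrt d\,\ell\}\,(|e_i|+|e_j|).$$

On $\mathcal M$ we have $E(e_i^2|x_i)\le C\lambda^2$. Thus $EH_{ij}^2\le C\lambda^2\ell^{-d}\|\Phi\|^2$. The conditional mean of $H_{ij}$ given either one of the two observations has second moment at most $C\lambda^2\|\Phi\|^2$. This is immediate for observation $i$, and follows from Young's convolution inequality for observation $j$. The Hoeffding decomposition, (5) and Assumption 2.4 now give

$$\operatorname{Var}U\le\frac{C\lambda^2\Lambda^2}{\tau^2}\left(\frac1m+\frac1{m^2\ell^d}\right)\le C\Lambda^2V(h^\flat)\left(\lambda^8[h^\flat]+\lambda^{-2}\right)\le\frac{C\Lambda^4}{\lambda^2}.$$

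By Chebyshev's inequality, each block satisfies $|U-EU|\le C\Lambda^2/\lambda$ with probability at least $3/4$. The blocks are conditionally independent, so their median violates this bound with probability at most $e^{-\lambda/8}$. A union bound over at most $n^{8d}$ pairs, with (A.7) and (A.9), proves the lemma. ∎

The last two lemmas use the notation of the proof of Theorem 2.2.

**Lemma A.4.** *The total variation distance between $P_0$ and $P_1$ tends to zero.*

**Proof of Lemma A.4:** The cube probabilities $\int_Qf=\int_Qf_0\le C\ell^d$ do not depend on the signs. Condition on the cube in which each observation falls. Under either mixture, the data in different cubes are then independent.

Consider a cube containing $j$ observations. Relative to the uniform law on $(Q\times\{-1,1\})^j$, their two densities are

$$p_1=E\{F(\xi)G(\xi)\},\qquad p_0=E\{F(\xi)\}\,E\{G^\circ(\zeta)\}.$$

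Here $F=\prod_i\{f(x_i)/f_Q\}$, with $f_Q$ the average of $f_0$ on $Q$. The functions $G$ and $G^\circ$ are $\prod_i\{1+y_ig(x_i)\}$ under priors 1 and 0, respectively. Every factor lies in $[1/3,3]$.

Under both priors, $Ef=f_0$ and $E(fg)=f_0g^\circ$. So $p_0=p_1$ when $j\le1$. For general $j$,

$$|\operatorname{Cov}(F(\xi),G(\xi))|=\tfrac14|F(1)-F(-1)|\,|G(1)-G(-1)|\le C^jab=C^j\delta,$$

and $|G^\circ(\pm1)-G(\pm1)|\le C^j\delta$. The chi-squared divergence in the cube, and hence the Kullback–Leibler divergence, is therefore at most $C^j\delta^21\{j\ge2\}$.

A cube contains $j$ observations with probability at most $(Cn\ell^d)^j/j!$. By the chain rule and (A.3),

$$KL(P_1,P_0)\le\ell^{-d}\delta^2\sum_{j\ge2}\frac{(Cn\ell^d)^j}{j!}\le Cn^2\ell^d\delta^2\to0.$$

Pinsker's inequality gives the claim. ∎

**Lemma A.5.** *Under prior 0, $L(h)=O_p(V)$. Under prior 1, $L(h')=O_p(V)$.*

**Proof of Lemma A.5:** Form $\theta$ and $\mathcal B_h$ from the pair $(f_0,g^\circ)$. Since $Ef=f_0$ and $E(fg)=f_0g^\circ$, the vector $Z_0(x)=T_0-S_0\theta$ has mean zero under either mixture.

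Given the signs, its variance is at most $C/(n[h])$. Its conditional mean is a sum of independent terms, one for each cube, bounded by $C[h]^{-1}\int_Q\mathcal E(D_h^{-1}(z-x))\,dz$. By Cauchy–Schwarz, the variance of this sum is at most $C\ell^d/[h]\le C/(n[h])$.

Lemma B.1, applied given the signs, now yields $\|\hat\beta_h-\mathcal B_hg^\circ\|^2=O_p(V)$. The same holds for $h'$, since $V(h')\le V$.

At both bandwidths the bias for $g_0$ is $O(\sqrt V)$. Indeed, it is zero in case (i), and $O(k)$ in case (ii) by Lemma B.3(iii). Parts (i) and (ii) of that lemma, with (A.3) and (A.5), give

$$\|\mathcal B_hg^\circ-\beta^0\|\le C\left(\sqrt V+\frac{\delta h_1}{t^2}+\frac{\|\delta\psi(1-B^2)\|}{h_1}\right)\le C\sqrt V,$$

$$\|\mathcal B_{h'}g^\circ-\beta^1\|\le C(\sqrt V+\delta/k)\le C\sqrt V.$$

The lemma follows because $\|\beta-\beta^j\|\le C\sqrt V$ under prior $j$. ∎

## Appendix B. Auxiliary Lemmas

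In this appendix $f\le C_0$ everywhere and $f\ge1/C_0$ on $\mathcal M$. Lemmas B.1 and B.3 use only that $w$ is nonnegative, continuous, positive at zero and exponentially decaying. They therefore also cover the kernels of Theorem 2.3, with $A=1$ in $\mathcal E$.

**Lemma B.1.** *W.p.a.1, for each of the three samples $I$, all $x\in\mathcal M$, and all $h\in(0,1]^d$ with $n[h]\ge\lambda^2$,*

$$\text{(i)}\quad\frac1{\#I\,[h]}\sum_{j\in I}\mathcal E(v_j)\le C,$$

$$\text{(ii)}\quad\frac1{\#I\,[h]}\sum_{j\in I,\ x_j\in\mathcal M}W(v_j)^kp(v_j)p(v_j)^T\succeq cI_{d+1}\qquad(k=1,2).$$

*The expectations obey the same bounds for all $h\in(0,1]^d$. In particular $S_i$, $S$ and their inverses are bounded.*

**Proof of Lemma B.1:** We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet & Lugosi 2005, Theorem 5.1). For axis-parallel boxes, which have VC dimension $2d$, it gives the following. With probability $1-O(1/n)$, the empirical measure $P_I$ satisfies, for every box $Q$,

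$$\tfrac12P(Q)-\frac{C\log n}{\#I}\le P_I(Q)\le2P(Q)+\frac{C\log n}{\#I}.$$

Here $(\log n)/\#I=o([h])$ uniformly. Summing the upper bound over the unit lattice cubes in $v$, weighted by the supremum of $\mathcal E$ on each, gives (i).

For (ii), choose $\rho\le1/2$ with $W\ge c$ on $[-\rho,\rho]^d$. For each $x$, the map $v\mapsto x+D_hv$ sends at least one orthant of this cube into $\mathcal M$. In each orthant, fix $d+1$ disjoint small boxes around affinely independent points. Make them so small that $\sum p(v)p(v)^T\succeq cI_{d+1}$ for any choice of one point from each box. In the relevant orthant, each box contains at least $c\,\#I\,[h]$ of the $v_j$. This proves (ii). The same argument applies to the expectations. ∎

**Lemma B.2.** *Under the assumptions of Theorem 2.1, w.p.a.1:*

*(i) $\|\tilde\beta_h-\tilde\beta_{h^\dagger}\|\le C/n$ for all $h\in H_n$;*

*(ii) $\|\nabla\Delta\|\le(\lambda/h^\flat_{\min})(\|\Delta\|+1/n)$ for all $h,h'\in G_n$.*

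**Proof of Lemma B.2:** For $x\in\mathcal M$ and $h\in(0,1]^d$ we have $\mathcal E(v_j)\le C\mathcal E(x_j)$. Also $E\{|y_j|\mathcal E(x_j)\}\le C$. By Markov's inequality, w.p.a.1, the training sample satisfies

$$\frac1{n_1[h]}\sum_j|y_j|\mathcal E(v_j)\le n$$

whenever $x\in\mathcal M$ and $n[h]\ge\lambda^2$. We work on this event and that of Lemma B.1.

Differentiating $S_1\theta_1=T_1$ gives $|\partial\tilde\beta_h/\partial\log h_s|\le Cn/h_{\min}\le Cn^2$. The constraint $n[h]\ge\lambda^2$ is convex in $(\log h_s)_s$, so (i) follows.

For (ii), put

$$a_k=\frac{h_s^k\sup_{\mathcal M}|\partial_s^k\theta_1|}{n(k!)^A}.$$

Apply Leibniz' rule to $S_1\theta_1=T_1$, and use $\binom kj(j!)^A((k-j)!)^A\le(k!)^A$. This gives $a_k\le C^{k+2}+\sum_{j=1}^kC^{j+2}a_{k-j}$. By induction $a_k\le C^{k+1}$, with a larger $C$. Hence, with $t=h^\flat_{\min}$,

$$|\partial_s^k\Delta|\le n^2C^{k+1}(k!)^At^{-k}\qquad(k\ge0).$$

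Take $k=\lceil\log n\rceil$. Fix all coordinates but the $s$th, and cut $[0,1]$ into equal intervals of length $\rho\in[tk^{-A}/2,\,tk^{-A}]$. On each interval, let $q$ be a Taylor polynomial of $\Delta$ of degree $k-1$. Then

$$|\Delta-q|+\rho|\partial_s\Delta-q'|\le Ckn^2(C/k)^k\le1/n.$$

The $L^2$ Markov inequality (Hille, Szegő & Tamarkin 1937) states that $\|q'\|_{L^2}\le Ck^2\rho^{-1}\|q\|_{L^2}$ for polynomials of degree at most $k$ on an interval of length $\rho$. Apply it, sum the squares over the intervals, and integrate over the other coordinates. We obtain

$$\|\nabla\Delta\|\le Ck^{A+2}t^{-1}(\|\Delta\|+1/n).$$

Since $Ck^{A+2}\le\lambda$ for large $n$, (ii) follows. ∎

**Lemma B.3.** *For $h\in(0,1]^d$, the following hold on $\mathcal M$.*

*(i) $|\mathcal B_hq|\le C\sup|q|/h_{\min}$. If $f$ vanishes outside $\mathcal M$, then also $\|\mathcal B_hq\|\le C\|q\|/h_{\min}$.*

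*(ii) If $q$ depends only on $x^{(1)}$ and is twice differentiable, then $|\mathcal B_hq-\nabla q|\le Ch_1^2\sup|q''|/h_{\min}$.*

*(iii) Suppose $f$ vanishes outside $\mathcal M$, $f$ and $q$ are smooth on $\mathcal M$, and $h=(h_1,k,\dots,k)$ with $h_1\le k$. Then $|\mathcal B_hq-\nabla q|\le Ck$, where $C$ may depend on $f$ and $q$.*

**Proof of Lemma B.3:** The operator $\mathcal B_h$ is linear and returns the exact gradient of an affine function. Since $S^{-1}$ is bounded,

$$|\mathcal B_hq(x)|\le\frac{C}{h_{\min}}\int\mathcal E(v)\,|qf|(x+D_hv)\,dv.$$

This gives (i), using Minkowski's inequality for the $L^2$ bound. Applying it to the first-order Taylor remainder of $q$ gives (ii).

For (iii), fix $x$. The set $\{v:x+D_hv\in\mathcal M\}$ is a product of intervals containing zero. Let $\bar v$ be the $w$-weighted mean of $v^{(1)}$ on the first interval, so that $|\bar v|\le C$. The remainder

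$$r(v)=q(x+D_hv)-q(x)-\nabla q(x)^TD_hv$$

satisfies $|r|\le Ck^2|v|^2$ and $|\partial_1r|\le Ch_1k|v|$. Write its least squares fit, with weight $W(v)f(x+D_hv)$, as

$$\vartheta_0+\vartheta_1(v^{(1)}-\bar v)+\sum_{s\ge2}\vartheta_sv^{(s)}.$$

The bias in coordinate $s$ is $\vartheta_s/h_s$. All coefficients are $O(k^2)$, which settles the case $s\ge2$.

For $s=1$, put $F(v)=\{r(v)-\vartheta_0-\sum_{s\ge2}\vartheta_sv^{(s)}\}f(x+D_hv)$. One normal equation reads

$$\vartheta_1\int(v^{(1)}-\bar v)^2W(v)f(x+D_hv)\,dv=\int(v^{(1)}-\bar v)W(v)F(v)\,dv.$$

The integral on the left is at least $c$, by Lemma B.1. By the choice of $\bar v$, we may subtract from $F$ its value at $v^{(1)}=0$ without changing the right side. Since $|\partial_1F|\le Ch_1k(1+|v|^2)$, the right side is $O(h_1k)$. Thus $|\vartheta_1|/h_1\le Ck$. ∎
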